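\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\mlt}{\operatorname{mlt}}

\title{Sharp Thresholds for Maximum Likelihood Estimation\\ in Arbitrary Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian graphical model can often be fitted by maximum likelihood with far fewer samples than variables.
Existing theory mainly asks when the estimator exists with probability one, and says little about how that probability grows with the sample size.
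We prove that there is a phase transition for every graph and every true covariance matrix.
If $\tau$ is the median number of samples needed, the probability of existence rises from near zero to near one within $O(\sqrt{\tau})$ samples, regardless of the number of variables.
We also find the exact worst case: asymptotically, no transition is slower than a normal distribution function with variance $2\tau$, and some well-specified models attain this.
The transition can occur at nearly the square root of the classical maximum likelihood threshold.
Our bounds on its width hold for every increasing property of a Gaussian scatter matrix.
They therefore extend the phase transition of \citet{amelunxen2014} from convex cones to nonconvex ones, and apply to problems such as fitting labels with a neural network.
\end{abstract}

\section{Introduction}

A Gaussian graphical model consists of the normal distributions whose precision matrices vanish on the non-edges of a given graph \citep{dempster1972}.
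Such models are commonly used when the variables outnumber the samples, and in that regime the maximum likelihood estimator (MLE) may fail to exist.
It exists exactly when the low-rank sample covariance matrix, read only on the diagonal and the edges, has a positive definite completion.
How many samples this takes is a long-standing question, associated with Dempster and Lauritzen; see \citet{uhler2012} and \citet{bernstein2026}.

Most work on this question concerns the \emph{maximum likelihood threshold}, the smallest sample size at which the MLE exists almost surely.
That number is sensitive to data sets of arbitrarily small positive probability.
To know what happens for typical data, one needs the probability of existence below it.
\citet{buhl1993} computed this probability for cycles, and \citet{uhler2012} studied it for several other special graphs.
For logistic regression, the corresponding probability has a sharp phase transition \citep{cover1965,candes2020}.
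We know of no such theorem for general graphical models.

In this paper we prove one, with no assumption on the graph or on the true covariance, and we determine the largest possible width of the transition, including its leading constant.
We use only two facts about the existence of the MLE: additional samples never destroy it, and it is unchanged when the samples are mixed by an orthogonal matrix.
The second fact forces the influence of a single sample to be nearly a quadratic form.
The first bounds this form from below, and hence bounds its variance.
An isoperimetric argument turns the variance bound into a lower bound on the gain in probability from each new sample.

The argument does not use convexity, so it covers many other learning problems with Gaussian data.
It does not give a formula for the location of the transition.
We do show that the location can be much smaller than the maximum likelihood threshold, even for independent variables.

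\paragraph{Notation}
We write matrices and vectors in bold, and let $[n]=\{1,\dots,n\}$.
The relation $\bm{A}\preceq\bm{B}$ means that $\bm{B}-\bm{A}$ is positive semidefinite (PSD).
The orthogonal projector onto a subspace $V$ is $\bm{\Pi}_V$, and $\bm{e}_i$ is a standard basis vector.
The standard normal density and distribution function are $\varphi$ and $\Phi$.
We put $\cI(a)=\varphi(\Phi^{-1}(a))$, with $\cI(0)=\cI(1)=0$.
The letters $c$ and $C$ denote positive absolute constants, while $C_\delta$ may depend on $\delta$.
Their values may change from line to line.

\section{Problem Definition and Previous Results}

We first define the random sample size at which the MLE starts to exist.
We then recall the two lines of work closest to ours.
Appendix \ref{app:related} discusses general threshold theorems and the origins of our tools.

\subsection{Problem Definition}

Let $\cG$ be a graph on $[n]$.
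Let $\mathcal{L}_\cG$ be the space of symmetric matrices whose off-diagonal entries vanish on the non-edges of $\cG$.
We observe independent samples $\bm{x}_1,\bm{x}_2,\ldots\sim\mathcal{N}(\bm{0},\bm{\Sigma})$, where $\bm{\Sigma}\succ0$ is arbitrary.
The model is \emph{well-specified} if $\bm{\Sigma}^{-1}\in\mathcal{L}_\cG$.
The scatter matrix of the first $r$ samples is $\bm{S}_r=\sum_{j\le r}\bm{x}_j\bm{x}_j^\top$, and the MLE of the precision matrix solves
$$
\min_{\bm{K}\in\mathcal{L}_\cG,\ \bm{K}\succ0}\ \tfrac1r\langle\bm{S}_r,\bm{K}\rangle-\log\det\bm{K}.
$$
The minimum is attained if and only if
\begin{equation}
\label{eq:criterion}
\text{no nonzero PSD matrix }\bm{\Omega}\in\mathcal{L}_\cG\text{ satisfies }\bm{\Omega}\bm{S}_r=\bm{0};
\end{equation}
see, e.g., Lemma 3.9 of \citet{bernstein2024} and its proof.

Let $T$ be the first $r$ for which \eqref{eq:criterion} holds.
Then $1\le T\le n$ almost surely, and the MLE exists for $r$ samples exactly when $r\ge T$.
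Let $\tau$ be an integer median of $T$, so that $\Prob(T<\tau)\le\frac12\le\Prob(T\le\tau)$.
The \textbf{sharp threshold problem} asks whether $T/\tau\to1$ in probability whenever $\tau\to\infty$, and if so, how large $|T-\tau|$ can be.

\subsection{Previous Results on Existence Thresholds}

\subsubsection{When Existence is Required with Probability One}

The maximum likelihood threshold $\mlt(\cG)$ is the essential supremum of $T$.
It does not depend on $\bm{\Sigma}$.
The classical bounds are the following.

\begin{theorem}[\citealp{buhl1993}]
\label{thm:buhl}
For every graph, $\mlt(\cG)$ is at least the clique number of $\cG$ and at most the treewidth of $\cG$ plus one.
\end{theorem}

These bounds have been improved considerably using algebraic geometry and graph rigidity \citep{uhler2012,gross2018,blekherman2019,bernstein2024}.

\subsubsection{When the Obstruction is a Convex Cone}

Many feasibility problems with Gaussian data ask whether a random subspace meets a fixed convex cone $\cC\subseteq\R^n$.
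The answer is governed by the statistical dimension $\delta(\cC)$, the expected squared norm of the projection of a standard Gaussian vector onto $\cC$.

\begin{theorem}[Special case of Theorem I in \citealp{amelunxen2014}]
\label{thm:almt}
Let $\cC\subseteq\R^n$ be a closed convex cone, let $V$ be a uniformly random subspace of codimension $r$, and let $\eta\in(0,1)$.
Then $\Prob(V\cap\cC=\{\bm{0}\})$ is at least $1-\eta$ if $r\ge\delta(\cC)+\sqrt{8n\log(4/\eta)}$, and at most $\eta$ if $r\le\delta(\cC)-\sqrt{8n\log(4/\eta)}$.
\end{theorem}

The proof rests on concentration of the intrinsic volumes of $\cC$.
\citet{mccoy2014} bounded the variance of their distribution by $2\min\{\delta(\cC),n-\delta(\cC)\}$.

These results leave our problem open for the following reasons.
\begin{itemize}[leftmargin=2em]
\item Bounds on $\mlt(\cG)$ concern only the largest possible value of $T$. As Theorem \ref{thm:gap} will show, its typical value can be much smaller.
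\item Theorem \ref{thm:almt} does not apply to \eqref{eq:criterion}. The PSD matrices in $\mathcal{L}_\cG$ form a convex cone, but $\{\bm{\Omega}:\bm{\Omega}\bm{S}_r=\bm{0}\}$ is not a uniformly random subspace of matrices.
\item Splitting the samples into batches, as in \citet{bollobas1987}, gives $\Prob(T>jr)\le\Prob(T>r)^j$. This only confines $T$ to a window of order $\tau$.
\end{itemize}

\section{Sharp Thresholds for General Graphs}

\subsection{Increasing Properties of the Scatter Matrix}

We begin by isolating the features of \eqref{eq:criterion} that we use.
\begin{itemize}[leftmargin=2em]
\item An \emph{increasing property} is a nonempty Borel set $\cP$ of nonzero $n\times n$ PSD matrices such that $\bm{S}\in\cP$ and $\bm{S}\preceq\bm{S}'$ imply $\bm{S}'\in\cP$.
\item A \emph{span property} is an increasing property for which membership of $\bm{S}$ depends only on the range of $\bm{S}$.
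\end{itemize}
For an increasing property, we again write $T=\min\{r:\bm{S}_r\in\cP\}$ and let $\tau$ be an integer median of $T$.
Since the smallest eigenvalue of $\bm{S}_r$ tends to infinity, $T$ is almost surely finite.
We put
$$
a_r=\Prob(T\le r),\qquad p_r=\Prob(T=r),\qquad
w=\begin{cases}\min\{\tau,\ n+1-\tau\}&\text{for a span property},\\ \tau&\text{otherwise}.\end{cases}
$$
Condition \eqref{eq:criterion} defines a span property.
It is Borel because it says that the minimum of $\langle\bm{\Omega},\bm{S}_r\rangle$ over PSD matrices $\bm{\Omega}\in\mathcal{L}_\cG$ of unit trace is positive.

\subsection{Theoretical Results for Graphical Models}

Our first theorem answers the sharp threshold problem for all graphs.
Its proof is in Appendix \ref{app:window}.

\begin{theorem}[Sharp threshold]
\label{thm:window}
There is an absolute constant $c>0$ such that, for every graph $\cG$, every $\bm{\Sigma}\succ0$ and every integer $s\ge0$,
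$$
\Prob(|T-\tau|>s)\le2\exp\Big(-\frac{cs^2}{w+s}\Big).
$$
\end{theorem}

Thus the probability of existence rises from $\eta$ to $1-\eta$ within $O(\sqrt{w\log(1/\eta)}+\log(1/\eta))$ samples.
Since $w\le\tau$, this width does not grow with the number of variables, the degrees of $\cG$ or the condition number of $\bm{\Sigma}$.
One consequence is that a single draw of $T$ locates the whole transition.
If the MLE first exists after $T$ samples of a pilot study, then an independent study of the same population needs $T\pm O(\sqrt{T})$ samples with any fixed confidence, even though $\bm{\Sigma}$ is unknown.

The next theorem gives the leading constant.
It is proved in Appendix \ref{app:constant}.

\begin{theorem}[Slowest possible transition]
\label{thm:constant}
Along any sequence of graphs and covariance matrices with $w\to\infty$, and for every fixed $z>0$,
$$
\limsup\Prob\big(T>\tau+z\sqrt{2w}\big)\le\Phi(-z),\qquad
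\limsup\Prob\big(T<\tau-z\sqrt{2w}\big)\le\Phi(-z).
$$
Moreover, $\E(T-\tau)^2\le(2+o(1))w$.
\end{theorem}

Neither the normal profile nor the constant $2$ can be improved, because a graphical model can imitate the tail of a chi-squared variable.

\begin{theorem}[Optimality]
\label{thm:optimal}
For all $t>0$ and $\varepsilon\in(0,1)$, there is a well-specified Gaussian graphical model with $n\ge4t$ such that, for all $r\ge3$,
$$
\Prob(\chi^2_{r-1}>t)-\varepsilon\le\Prob(T\le r)\le\Prob(\chi^2_r>t)+\varepsilon.
$$
In particular, as $t\to\infty$ and $\varepsilon\to0$, we have $w\to\infty$, and $(T-\tau)/\sqrt{2w}$ converges in distribution to $\mathcal{N}(0,1)$.
\end{theorem}

Finally, we show that the transition need not be near the maximum likelihood threshold.

\begin{theorem}[Typical versus almost sure existence]
\label{thm:gap}
Let $\cG$ be the complete bipartite graph with sides of sizes $k$ and $k^2$, and let $\bm{\Sigma}=\bm{I}$.
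Then $\mlt(\cG)>k$, whereas $\sqrt{k}<T\le C\sqrt{k\log k}$ with probability tending to one as $k\to\infty$.
\end{theorem}

The maximum likelihood thresholds of complete bipartite graphs are due to \citet{blekherman2019}; the point of Theorem \ref{thm:gap} is the estimate for $T$.
Theorems \ref{thm:optimal} and \ref{thm:gap} are proved in Appendix \ref{app:examples}.

\subsection{Theoretical Results for General Increasing Properties}

We prove Theorems \ref{thm:window} and \ref{thm:constant} in the following generality.

\begin{theorem}[General increasing properties]
\label{thm:general}
The conclusions of Theorems \ref{thm:window} and \ref{thm:constant} hold for all increasing properties.
Furthermore, there is an absolute sequence $\varepsilon_r\to0$ such that every increasing property satisfies
\begin{equation}
\label{eq:iso}
p_r\ge\frac{\cI(a_r)-\varepsilon_r}{\sqrt{2r}}\qquad\text{for all }r\ge1.
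\end{equation}
\end{theorem}

Each of the following is a span property, and so has a transition of width $O(\sqrt{w})$.
\begin{itemize}[leftmargin=2em]
\item \emph{Linear concentration models.}
In \eqref{eq:criterion}, $\mathcal{L}_\cG$ may be replaced by any linear space of symmetric matrices that contains a positive definite matrix.
This includes colored graphical models, whose thresholds were studied computationally by \citet{homs2026}.

\item \emph{Nonconvex cones.}
For any closed cone $\cC\ne\{\bm{0}\}$, consider the property $\ker\bm{S}\cap\cC=\{\bm{0}\}$.
This is the event of Theorem \ref{thm:almt} without convexity, and we obtain asymptotically the same variance constant as \citet{mccoy2014}.
An example is the null space condition for recovering all $k$-sparse vectors by $\ell_q$ minimization, $0<q\le1$.

\item \emph{Fitting labels with a neural network.}
Let $\bm{u}_1,\dots,\bm{u}_n\in\R^r$ be independent standard Gaussian inputs with fixed labels $y_i\in\{\pm1\}$, not all equal.
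Let $\mathcal{H}$ be any class of continuous functions on $\R^q$, at least one of which takes both signs.
Consider the event that $y_ih(\bm{W}^\top\bm{u}_i)>0$ for all $i$, for some $\bm{W}\in\R^{r\times q}$ and $h\in\mathcal{H}$.
It is an increasing function of the span of the $r$ feature columns.
Hence, for every such architecture, the input dimension needed to fit the labels has standard deviation $O(\sqrt{\tau})$.
\end{itemize}

\section{Concluding Remarks}

We have shown that the existence of the MLE in any Gaussian graphical model has a transition of width $O(\sqrt{\tau})$, and that the slowest transition is asymptotically that of a chi-squared tail.
The same holds for every increasing property of a Gaussian scatter matrix.
Three questions remain open.
The first is to estimate $\tau$ from the structure of the graph when $\bm{\Sigma}=\bm{I}$.
The second is whether the window is narrower in that case, since our extremal models use many strongly correlated variables.
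The third is to treat non-Gaussian samples, for which orthogonal invariance is unavailable.

\begin{thebibliography}{99}

\bibitem[Amelunxen et~al.(2014)]{amelunxen2014}
D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp.
Living on the edge: phase transitions in convex programs with random data.
\emph{Information and Inference}, 3, 2014.

\bibitem[Barthe and Maurey(2000)]{barthe2000}
F.~Barthe and B.~Maurey.
Some remarks on isoperimetry of Gaussian type.
\emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 36, 2000.

\bibitem[Bernstein(2026)]{bernstein2026}
D.~I. Bernstein.
Rigidity theory in statistical inference.
arXiv:2601.10864, 2026.

\bibitem[Bernstein et~al.(2021)]{bernstein2024}
D.~I. Bernstein, S.~Dewar, S.~J. Gortler, A.~Nixon, M.~Sitharam, and L.~Theran.
Maximum likelihood thresholds via graph rigidity.
arXiv:2108.02185, 2021.

\bibitem[Blekherman and Sinn(2019)]{blekherman2019}
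G.~Blekherman and R.~Sinn.
Maximum likelihood threshold and generic completion rank of graphs.
\emph{Discrete \& Computational Geometry}, 61, 2019.

\bibitem[Bobkov(1997)]{bobkov1997}
S.~G. Bobkov.
An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space.
\emph{Annals of Probability}, 25, 1997.

\bibitem[Bollob\'as and Thomason(1987)]{bollobas1987}
B.~Bollob\'as and A.~Thomason.
Threshold functions.
\emph{Combinatorica}, 7, 1987.

\bibitem[Borell(1985)]{borell1985}
C.~Borell.
Geometric bounds on the Ornstein--Uhlenbeck velocity process.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 70, 1985.

\bibitem[Buhl(1993)]{buhl1993}
S.~L. Buhl.
On the existence of maximum likelihood estimators for graphical Gaussian models.
\emph{Scandinavian Journal of Statistics}, 20, 1993.

\bibitem[Cand\`es and Sur(2020)]{candes2020}
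E.~J. Cand\`es and P.~Sur.
The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression.
\emph{Annals of Statistics}, 48, 2020.

\bibitem[Capitaine et~al.(1997)]{capitaine1997}
M.~Capitaine, E.~P. Hsu, and M.~Ledoux.
Martingale representation and a simple proof of logarithmic Sobolev inequalities on path spaces.
\emph{Electronic Communications in Probability}, 2, 1997.

\bibitem[Connelly and Gortler(2017)]{connelly2017}
R.~Connelly and S.~J. Gortler.
Universal rigidity of complete bipartite graphs.
\emph{Discrete \& Computational Geometry}, 57, 2017.

\bibitem[Cover(1965)]{cover1965}
T.~M. Cover.
Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition.
\emph{IEEE Transactions on Electronic Computers}, 14, 1965.

\bibitem[Dempster(1972)]{dempster1972}
A.~P. Dempster.
Covariance selection.
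\emph{Biometrics}, 28, 1972.

\bibitem[Friedgut(1999)]{friedgut1999}
E.~Friedgut.
Sharp thresholds of graph properties, and the $k$-SAT problem.
\emph{Journal of the American Mathematical Society}, 12, 1999.

\bibitem[Gross and Sullivant(2018)]{gross2018}
E.~Gross and S.~Sullivant.
The maximum likelihood threshold of a graph.
\emph{Bernoulli}, 24, 2018.

\bibitem[Homs et~al.(2026)]{homs2026}
R.~Homs, O.~Kuznetsova, and B.~J. Stolz.
A computational approach to maximum likelihood thresholds for colored Gaussian graphical models.
arXiv:2609.02382, 2026.

\bibitem[Janson(1997)]{janson1997}
S.~Janson.
\emph{Gaussian Hilbert Spaces}.
Cambridge University Press, 1997.

\bibitem[Margulis(1974)]{margulis1974}
G.~A. Margulis.
Probabilistic characteristics of graphs with large connectivity.
\emph{Problemy Peredachi Informatsii}, 10, 1974.

\bibitem[McCoy and Tropp(2014)]{mccoy2014}
M.~B. McCoy and J.~A. Tropp.
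From Steiner formulas for cones to concentration of intrinsic volumes.
\emph{Discrete \& Computational Geometry}, 51, 2014.

\bibitem[Rossman(2020)]{rossman2020}
B.~Rossman.
Thresholds in the lattice of subspaces of $\mathbb{F}_q^n$.
In \emph{LATIN}, 2020.

\bibitem[Talagrand(1993)]{talagrand1993}
M.~Talagrand.
Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem.
\emph{Geometric and Functional Analysis}, 3, 1993.

\bibitem[Tillich and Z\'emor(2000)]{tillich2000}
J.-P. Tillich and G.~Z\'emor.
Discrete isoperimetric inequalities and the probability of a decoding error.
\emph{Combinatorics, Probability and Computing}, 9, 2000.

\bibitem[Uhler(2012)]{uhler2012}
C.~Uhler.
Geometry of maximum likelihood estimation in Gaussian graphical models.
\emph{Annals of Statistics}, 40, 2012.

\end{thebibliography}

\newpage
\appendix

\section{Notation and Standard Facts}

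For a random variable $Y$, let $\|Y\|_q=(\E|Y|^q)^{1/q}$.
Vectors and tensors carry the Euclidean norm $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm.

Let $\bm{X}\in\R^{n\times r}$ have independent standard normal entries and columns $\bm{x}_1,\dots,\bm{x}_r$.
A square integrable function $f(\bm{X})$ has an orthogonal Hermite expansion.
Its part of degree $k$ is identified isometrically with a symmetric tensor $F_k\in(\R^n\otimes\R^r)^{\otimes k}$.
We regard $F_k$ as a family of coefficients $F_k(\alpha)\in(\R^n)^{\otimes k}$, indexed by words $\alpha\in[r]^k$.
We call $f$ \emph{invariant} if $f(\bm{X}\bm{O})=f(\bm{X})$ for all orthogonal $\bm{O}\in\R^{r\times r}$.
Every function of $\bm{X}\bm{X}^\top$ is invariant.

We use the following facts.
The first four can be found in \citet{janson1997}, and the last is the theorem of \citet{borell1985}.
\begin{itemize}[leftmargin=3em]
\item[\textbf{F1}] Taking the conditional expectation given a set of columns sets $F_k(\alpha)$ to zero if $\alpha$ uses a letter outside that set, and preserves the other coefficients.
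\item[\textbf{F2}] If $f$ is invariant, then $F_k$ is fixed by the action of $\bm{O}^{\otimes k}$ on the word index, for every orthogonal $\bm{O}$.
\item[\textbf{F3}] Let $\rho\in[0,1)$ and $\bm{X}_\rho=\rho\bm{X}+\sqrt{1-\rho^2}\,\bm{X}'$, where $\bm{X}'$ is an independent copy of $\bm{X}$. Then $\E f(\bm{X})f(\bm{X}_\rho)=\sum_k\rho^k\|F_k\|^2$.
\item[\textbf{F4}] A Gaussian polynomial $Q$ of degree two satisfies $\|Q\|_4\le3\|Q\|_2$.
\item[\textbf{F5}] If $f$ is an indicator with $\E f=\Phi(z)$, then $\E f(\bm{X})f(\bm{X}_\rho)\le\Prob(Z\le z,\ Z_\rho\le z)$, where $Z$ and $Z_\rho$ are jointly standard normal with correlation $\rho$.
\end{itemize}

\section{Related Works on Threshold Phenomena}
\label{app:related}

Monotone properties of random subsets always have thresholds \citep{bollobas1987}, but these can be coarse.
The theorem of \citet{friedgut1999} gives a criterion for sharpness that must be verified for each property.
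\citet{rossman2020} proved a threshold theorem for all monotone properties of subspaces over a finite field.
For span properties, Theorem \ref{thm:general} is a counterpart over the reals.

The idea of deriving sharp thresholds from isoperimetry goes back to \citet{margulis1974} and \citet{talagrand1993}.
\citet{tillich2000} used it to obtain Gaussian transition profiles for decoding errors.
The potential in Appendix \ref{app:constant} is modeled on the functional inequality of \citet{bobkov1997} and on its martingale proofs by \citet{capitaine1997} and \citet{barthe2000}.
Our contribution to this method is Lemmas \ref{lem:delete} and \ref{lem:reveal}, which use orthogonal invariance to connect isoperimetry with the number of samples.

\section{Proof of Theorems for Increasing Properties}

Throughout this section, $\cP$ is an arbitrary increasing property.
The proofs therefore establish Theorem \ref{thm:general} together with Theorems \ref{thm:window} and \ref{thm:constant}.
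We start with two reductions.

First, we may assume that $\bm{\Sigma}=\bm{I}$.
Indeed, $\{\bm{S}:\bm{\Sigma}^{1/2}\bm{S}\bm{\Sigma}^{1/2}\in\cP\}$ is an increasing property, and it is a span property exactly when $\cP$ is.

Second, it suffices to prove the results with $\tau$ in place of $w$.
If $\cP$ is a span property, then so is $\cP^*=\{\bm{S}:\bm{\Pi}_{\ker\bm{S}}\notin\cP\}$.
For $0\le r\le n$, the subspace $\ker\bm{S}_r$ has the same law as the range of $\bm{S}_{n-r}$.
Hence $\Prob(\bm{S}_r\in\cP^*)=\Prob(T>n-r)$, and the hitting time of $\cP^*$ has the law of $n+1-T$.
It has median $n+1-\tau$, and we apply the results to whichever of $\cP$ and $\cP^*$ has the smaller median.

We next prove two lemmas.
The first says that forgetting one sample has, up to a constant, at least as much effect as adding noise of variance $1/r$ to all samples.

\begin{lemma}
\label{lem:delete}
Let $f$ be a square integrable invariant function of $\bm{X}\in\R^{n\times r}$, and let $\rho=1-1/r$. Then
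$$
\big\|f-\E[f\mid\bm{x}_1,\dots,\bm{x}_{r-1}]\big\|_2^2\ge\frac15\big(\E f^2-\E f(\bm{X})f(\bm{X}_\rho)\big).
$$
\end{lemma}

\begin{proof}
The case $r=1$ is immediate, so let $r\ge2$.
Fix $k\ge1$ with $F_k\ne0$ and put $F=F_k/\|F_k\|$.
Draw a word $\alpha\in[r]^k$ with probability $\|F(\alpha)\|^2$, and let $N_j=N_j(\alpha)$ count the occurrences of the letter $j$.
By \textbf{F2}, the counts are exchangeable.
By \textbf{F1} and \textbf{F3}, it suffices to show that
\begin{equation}
\label{eq:letter}
\Prob(N_1\ge1)\ge(1-\rho^k)/5.
\end{equation}
Put $\mu=\E N_1=k/r$ and $\beta=\E N_1N_2$.
Since $\E N_1^2\ge\beta$, we have $k^2=r\E N_1^2+r(r-1)\beta\ge r^2\beta$.
Thus $\beta\le\mu^2$.

For $\bm{H}\in\R^{r\times r}$, let $D(\bm{H})$ be the sum, over the $k$ positions of a word, of the action of $\bm{H}$ on that position.
By \textbf{F2}, the norm $\|D(\bm{H})F\|$ is unchanged when $\bm{H}$ is conjugated by an orthogonal matrix.
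The matrices $\bm{e}_1\bm{e}_1^\top-\bm{e}_2\bm{e}_2^\top$ and $\bm{e}_1\bm{e}_2^\top+\bm{e}_2\bm{e}_1^\top$ are orthogonally conjugate.
Therefore
$$
\E(N_1-N_2)^2
=\|D(\bm{e}_1\bm{e}_2^\top+\bm{e}_2\bm{e}_1^\top)F\|^2
\le4\|D(\bm{e}_1\bm{e}_2^\top)F\|^2.
$$
Write $\alpha^{\ell\to2}$ for the word $\alpha$ with its $\ell$-th letter replaced by $2$.
The Cauchy--Schwarz inequality gives
$$
\|D(\bm{e}_1\bm{e}_2^\top)F\|^2
=\sum_\alpha\Big\|\sum_{\ell:\alpha_\ell=1}F(\alpha^{\ell\to2})\Big\|^2
\le\sum_\alpha N_1(\alpha)\sum_{\ell:\alpha_\ell=1}\|F(\alpha^{\ell\to2})\|^2
=\E N_2(N_1+1).
$$
The last equality holds because each word $\alpha'$ arises as $\alpha^{\ell\to2}$ in $N_2(\alpha')$ ways, always with $N_1(\alpha)=N_1(\alpha')+1$.

It follows that $2\E N_1^2-2\beta\le4(\beta+\mu)$, and so $\E N_1^2\le3\mu^2+2\mu$.
Consequently,
$$
\Prob(N_1\ge1)\ge\frac{(\E N_1)^2}{\E N_1^2}\ge\frac{\mu}{3\mu+2}\ge\frac{\min\{1,\mu\}}{5}.
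$$
Since $1-\rho^k\le\min\{1,k/r\}$, this proves \eqref{eq:letter}.
\end{proof}

The second lemma bounds the effect of revealing one sample.
It is the source of the constant $2$.

\begin{lemma}
\label{lem:reveal}
Fix a PSD matrix $\bm{S}$ and an integer $m\ge1$.
Let $f$ be the indicator of $\{\bm{S}+\bm{S}_m\in\cP\}$, and put
$$
\Delta=\E[f\mid\bm{x}_1]-\E f,\qquad p=\Prob(\bm{S}+\bm{S}_m\in\cP)-\Prob(\bm{S}+\bm{S}_{m-1}\in\cP).
$$
Then, for every $\eta\in(0,1)$,
$$
\eta^2\E\Delta^2\le2p^2+C_\eta m^{-3/2}\qquad\text{and}\qquad\E|\Delta|^3\le Cm^{-3/2}.
$$
\end{lemma}

\begin{proof}
\textbf{1) $\Delta$ is nearly quadratic.}
By \textbf{F1}, the part of $\Delta$ of degree $k\ge1$ has norm $\|F_k(1,\dots,1)\|$.
Since $f$ is invariant, \textbf{F2} gives
$$
F_k(1,\dots,1)=\sum_{\alpha\in[m]^k}\theta_{\alpha_1}\cdots\theta_{\alpha_k}F_k(\alpha)
$$
for every unit vector $\bm{\theta}\in\R^m$.
Average this identity over a uniformly random unit vector $\bm{\theta}$, and let $\bm{\theta}'$ be an independent copy.
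By the Cauchy--Schwarz inequality,
$$
\|F_k(1,\dots,1)\|^2
\le\|F_k\|^2\sum_\alpha(\E\theta_{\alpha_1}\cdots\theta_{\alpha_k})^2
=\|F_k\|^2\,\E\langle\bm{\theta},\bm{\theta}'\rangle^k
=\|F_k\|^2\,\E\theta_1^k.
$$
The last moment is zero for odd $k$, equals $1/m$ for $k=2$, and is at most $3/m^2$ for $k\ge4$.
Also, $\sum_{k\ge1}\|F_k\|^2=\operatorname{Var}f\le1/4$.
Hence there is a symmetric matrix $\bm{B}$ such that
\begin{equation}
\label{eq:quadratic}
\Delta=Q+R,\qquad Q=\bm{x}_1^\top\bm{B}\bm{x}_1-\operatorname{tr}\bm{B},\qquad
\|Q\|_2=\sqrt2\|\bm{B}\|_F\le m^{-1/2},\qquad\|R\|_2\le m^{-1},
\end{equation}
with $Q$ and $R$ orthogonal.

\medskip
\textbf{2) Bound on $\E\Delta^2$.}
As $\cP$ is increasing, $\E[f\mid\bm{x}_1]\ge\Prob(\bm{S}+\bm{S}_{m-1}\in\cP)$.
In other words, $\Delta\ge-p$.

Put $u=\eta\|\bm{B}\|_F$.
If $\bm{B}\ne\bm{0}$, let $\nu$ be the centered Gaussian law with covariance $\bm{I}-\eta\bm{B}/\|\bm{B}\|_F\succ0$.
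Then $\E_\nu Q=-u$.
Let $L$ be the density of $\nu$ with respect to $\mathcal{N}(\bm{0},\bm{I})$, and let $b_i$ be the eigenvalues of $\bm{B}/\|\bm{B}\|_F$.
Gaussian integration and $\sum_ib_i^2=1$ give
$$
\|L\|_2^2=\prod_i(1-\eta^2b_i^2)^{-1/2}\le(1-\eta^2)^{-1/2}.
$$
Therefore
$$
-p\le\E_\nu\Delta\le-u+\|L\|_2\|R\|_2\le-u+C_\eta/m.
$$
The resulting inequality $u\le p+C_\eta/m$ also holds when $\bm{B}=\bm{0}$.
It implies $u^2\le p^2+2uC_\eta/m$, where $u\le m^{-1/2}$ by \eqref{eq:quadratic}.
We conclude that
$$
\eta^2\E\Delta^2\le2u^2+\|R\|_2^2\le2p^2+C_\eta m^{-3/2}.
$$

\medskip
\textbf{3) Bound on $\E|\Delta|^3$.}
Since $|\Delta|\le1$, we have $|\Delta|^3\le2|\Delta|Q^2+2R^2$.
By \textbf{F4} and \eqref{eq:quadratic},
$$
\E|\Delta|^3\le2\|\Delta\|_2\|Q\|_4^2+2\|R\|_2^2\le Cm^{-3/2}.
$$
\end{proof}

In both proofs below, for a given $r\ge1$, we let $f$ be the indicator of $\{\bm{S}_r\in\cP\}$.
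The indicator of $\{\bm{S}_{r-1}\in\cP\}$ depends only on the first $r-1$ samples, and it differs from $f$ with probability $p_r$.
Conditional expectation is the best approximation in $L^2$, so
\begin{equation}
\label{eq:influence}
\big\|f-\E[f\mid\bm{x}_1,\dots,\bm{x}_{r-1}]\big\|_2^2\le p_r.
\end{equation}

\subsection{Proof of Theorem \ref{thm:window}}
\label{app:window}

\paragraph{1) Gain from one sample:}
Let $b_r=\min\{a_r,1-a_r\}$.
Suppose that $b_r>0$, and write $b_r=\Phi(-y)$ with $y\ge0$.
Apply Lemma \ref{lem:delete} and \textbf{F5} to whichever of $f$ and $1-f$ has mean $b_r$.
Together with \eqref{eq:influence}, this gives
$$
p_r\ge\tfrac15\Prob(Z\le-y,\ Z_\rho>-y),\qquad\rho=1-1/r.
$$
Write $Z_\rho=\rho Z+\sqrt{1-\rho^2}\,Z'$ with $Z'$ standard normal and independent of $Z$.
We have $1-\rho^2\ge1/r$, and $\rho Z\ge Z$ whenever $Z\le0$.
So the event above occurs if $-y-r^{-1/2}<Z\le-y$ and $Z'\ge1$.
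Since $\Phi(-1)/5>1/32$,
$$
p_r\ge\frac{\Phi(-y)-\Phi(-y-r^{-1/2})}{32}\ge\frac{b_r}{32}\Big(1-e^{-\lambda(y)/\sqrt r}\Big).
$$
Here $\lambda(y)=\varphi(y)/\Phi(-y)$ is the normal hazard rate, and the second inequality holds because $\lambda$ is increasing.
The ratio $\lambda(y)/\sqrt{\log(1/\Phi(-y))}$ is positive and continuous on $[0,\infty)$, and tends to $\sqrt2$ at infinity.
It is thus bounded away from zero, and there is an absolute constant $\kappa\in(0,\frac12]$ such that
\begin{equation}
\label{eq:step}
p_r\ge2\kappa\,b_r\min\Big\{1,\sqrt{\log(1/b_r)/r}\Big\}.
\end{equation}

\paragraph{2) Iteration:}
Fix $s\ge1$ and put $m=\tau+s$.
For the upper tail, let $u_j=-\log(1-a_{\tau+j})$ for $0\le j\le s$.
For the lower tail, let $u_j=-\log a_{\tau-1-j}$.
In each case the tail probability is $e^{-u_s}$, and we may assume that it is positive.
The sequence $u_j$ is nondecreasing, with $u_0\ge\log2$.

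We have $1-a_{r-1}=(1-a_r)+p_r$ and $a_{r-1}=a_r-p_r$.
Combine these identities with \eqref{eq:step}, using $\log(1+v)\ge v/2$ for the upper tail and $1-v\le e^{-v}$ for the lower tail, where $v\in[0,1]$.
In both cases we obtain
$$
u_j\ge u_{j-1}+\kappa\min\big\{1,\sqrt{u_{j-1}/m}\big\},\qquad1\le j\le s.
$$
If $u_s\ge m$, then $u_s\ge s^2/m$.
Otherwise, using $\sqrt{u_{j-1}}\ge\sqrt{\log2}\ge\kappa/(3\sqrt m)$, we get
$$
u_j\ge u_{j-1}+\kappa\sqrt{u_{j-1}/m}\ge\Big(\sqrt{u_{j-1}}+\frac{\kappa}{3\sqrt m}\Big)^2
$$
for every $j$.
Hence $u_s\ge\kappa^2s^2/(9m)$.
Adding the two tails proves the theorem with $c=\kappa^2/9$. \qed

\subsection{Proof of Theorem \ref{thm:constant} and Inequality \eqref{eq:iso}}
\label{app:constant}

We first prove \eqref{eq:iso}.
Since $\cI\le1$, we may assume that $p_r\le r^{-1/2}$.

\paragraph{1) An approximate submartingale:}
Fix $\delta\in(0,\frac12)$, and put $\eta=1-2\delta$ and $J(a)=\cI(\delta+\eta a)$.
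The function $J$ is smooth on $[0,1]$.
As $\cI$ is concave, symmetric about $\frac12$, and satisfies $\cI\cI''=-1$, we have
\begin{equation}
\label{eq:J}
JJ''=-\eta^2,\qquad J(a)\ge\cI(a),\qquad\cI(\delta)\le J(a)\le\cI(\delta)+C_\delta\,a(1-a).
\end{equation}
Let $\E_j$ denote expectation given $\bm{x}_1,\dots,\bm{x}_j$.
Define two martingales and a potential by
$$
M_j=\E_j\mathbf{1}_{\{T\le r\}},\qquad P_j=\E_j\mathbf{1}_{\{T=r\}},\qquad\Psi_j=\sqrt{J(M_j)^2+2jP_j^2}.
$$

Fix $j<r$ and condition on the first $j$ samples.
Apply Lemma \ref{lem:reveal} to the remaining $m=r-j$ samples, with $\bm{S}=\bm{S}_j$.
In this application, $\Delta=M_{j+1}-M_j$ and $p=P_j$.
Taylor's theorem and \eqref{eq:J} give
$$
\E_jJ(M_{j+1})\ge J(M_j)-\frac{\eta^2\E_j\Delta^2}{2J(M_j)}-C_\delta\E_j|\Delta|^3.
$$
Using $v^2\ge u^2+2u(v-u)$ with $u=J(M_j)\le1$, and then Lemma \ref{lem:reveal}, we find that
$$
\big(\E_jJ(M_{j+1})\big)^2\ge J(M_j)^2-2P_j^2-C_\delta m^{-3/2}.
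$$
Jensen's inequality for the Euclidean norm and $\E_jP_{j+1}=P_j$ now yield
$$
(\E_j\Psi_{j+1})^2\ge\big(\E_jJ(M_{j+1})\big)^2+2(j+1)P_j^2\ge\Psi_j^2-C_\delta m^{-3/2}.
$$
Because $\Psi_j\ge\cI(\delta)>0$, it follows that
\begin{equation}
\label{eq:submartingale}
\E_j\Psi_{j+1}\ge\Psi_j-C_\delta(r-j)^{-3/2}.
\end{equation}

\paragraph{2) Stopping before the last samples:}
Let $\ell=\lceil r^{1/3}\rceil$ and $k=r-\ell$.
Sum \eqref{eq:submartingale} over $j<k$.
Since $\Psi_0=J(a_r)$ and $\Psi_k\le J(M_k)+\sqrt{2r}P_k$, we obtain from \eqref{eq:J} that
\begin{equation}
\label{eq:stopped}
\cI(a_r)\le\E\Psi_k+C_\delta\ell^{-1/2}
\le\sqrt{2r}\,p_r+\cI(\delta)+C_\delta\E[M_k(1-M_k)]+C_\delta\ell^{-1/2}.
\end{equation}
As $f$ is an indicator, $\E[M_k(1-M_k)]=\|f-M_k\|_2^2$.
By \textbf{F1}, this is the total squared norm of the coefficients whose words use one of the last $\ell$ letters.
By symmetry and \eqref{eq:influence}, the words using any one fixed letter contribute at most $p_r$.
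Hence $\E[M_k(1-M_k)]\le\ell p_r\le2r^{-1/6}$, and \eqref{eq:stopped} becomes
$$
\cI(a_r)\le\sqrt{2r}\,p_r+\cI(\delta)+C_\delta r^{-1/6}.
$$
This proves \eqref{eq:iso} with $\varepsilon_r=\inf_{\delta}\{\cI(\delta)+C_\delta r^{-1/6}\}$, which tends to zero.

\paragraph{3) Normal profile:}
Let $\tau\to\infty$ and fix $z>0$.
Put $s=\lfloor z\sqrt{2\tau}\rfloor$ and $z_r=\Phi^{-1}(a_r)$.
Consider an index with $|r-\tau|\le s$ and $z_{r-1},z_r\in[-z,z]$, and let $h=z_r-z_{r-1}$.
The function $\log\varphi$ is $z$-Lipschitz on $[-z,z]$, and $\varphi(z_r)\ge\varphi(z)$.
So \eqref{eq:iso} gives
$$
h\,e^{zh}\varphi(z_r)\ge\int_{z_{r-1}}^{z_r}\varphi=p_r\ge(1-o(1))\frac{\varphi(z_r)}{\sqrt{2\tau}}.
$$
Thus $h\ge(1-o(1))/\sqrt{2\tau}$, uniformly over these indices.

We have $z_\tau\ge0$.
Either $z_{\tau+s}>z$, or the last estimate applies to all $\tau<r\le\tau+s$.
In both cases, $z_{\tau+s}\ge z-o(1)$.
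In the same way, $z_{\tau-1}\le0$ implies $z_{\tau-1-s}\le-z+o(1)$.
These are the two tail bounds.

Finally,
$$
\frac{\E(T-\tau)^2}{2\tau}=\int_0^\infty2z\,\Prob\big(|T-\tau|>z\sqrt{2\tau}\big)\,dz.
$$
By Theorem \ref{thm:window}, the probability in the integrand is at most $Ce^{-cz}$ for all $\tau\ge1$.
The reverse Fatou lemma bounds the limit superior of the integral by $\int_0^\infty4z\Phi(-z)\,dz=1$. \qed

\section{Proof of Theorems for the Examples}
\label{app:examples}

Both examples are built on complete bipartite graphs.
For these graphs, existence of the MLE is a question of separation by a quadratic form.
The criterion below is essentially due to \citet{connelly2017}, and we include a short proof.

\begin{lemma}
\label{lem:bipartite}
Let $\cG$ be complete bipartite with sides $\cA$ and $\cB$.
Let $\bm{u}_i\in\R^r$ be the rows of the data matrix $\bm{X}=[\bm{x}_1,\dots,\bm{x}_r]$.
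The following statements are equivalent.
\begin{itemize}[leftmargin=2.5em]
\item[\textup{(i)}] The MLE does not exist.
\item[\textup{(ii)}] There are weights $d_i\ge0$, not all zero, with $\sum_{i\in\cA}d_i\bm{u}_i\bm{u}_i^\top=\sum_{i\in\cB}d_i\bm{u}_i\bm{u}_i^\top$.
\item[\textup{(iii)}] No quadratic form is positive at all $\bm{u}_i$ with $i\in\cA$ and negative at all $\bm{u}_i$ with $i\in\cB$.
\end{itemize}
\end{lemma}

\begin{proof}
Statements (ii) and (iii) are equivalent by Gordan's theorem of the alternative.

Suppose that (i) holds, and let $\bm{\Omega}$ violate \eqref{eq:criterion}, so that $\bm{\Omega}\bm{X}=\bm{0}$.
Its diagonal blocks $\bm{D}_\cA$ and $\bm{D}_\cB$ are nonnegative diagonal matrices, not both zero.
We have
$$
\bm{X}_\cA^\top\bm{D}_\cA\bm{X}_\cA=-\bm{X}_\cA^\top\bm{\Omega}_{\cA,\cB}\bm{X}_\cB=\bm{X}_\cB^\top\bm{D}_\cB\bm{X}_\cB,
$$
which is (ii).

Conversely, assume (ii) and let $\bm{D}=\operatorname{diag}(d_i)$.
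Put $\bm{Y}=\bm{D}^{1/2}\bm{X}$, $\bm{H}=\bm{Y}_\cA^\top\bm{Y}_\cA=\bm{Y}_\cB^\top\bm{Y}_\cB$ and $\bm{W}=\bm{Y}_\cA\bm{H}^{+}\bm{Y}_\cB^\top$, where $\bm{H}^+$ is the pseudoinverse.
Then $\bm{W}\bm{Y}_\cB=\bm{Y}_\cA$ and $\bm{W}^\top\bm{Y}_\cA=\bm{Y}_\cB$, and $\bm{W}^\top\bm{W}$ is an orthogonal projector.
Hence
$$
\bm{\Omega}=\bm{D}^{1/2}\begin{pmatrix}\bm{I}&-\bm{W}\\-\bm{W}^\top&\bm{I}\end{pmatrix}\bm{D}^{1/2}
$$
is a nonzero PSD matrix in $\mathcal{L}_\cG$ with $\bm{\Omega}\bm{X}=\bm{0}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:optimal}}

Choose $r_0\ge3$ with $\Prob(\chi^2_{r_0-1}>t)\ge1-\varepsilon/2$.
By monotonicity in $r$, it suffices to prove the two inequalities for $3\le r\le r_0$ with error $\varepsilon/2$.
We choose four parameters $d,\zeta,m,\sigma$, in this order.
Each choice costs probability at most $\varepsilon/8$ in each inequality, for each of these finitely many $r$.

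\paragraph{1) Two chi-squared events:}
Let $\bm{\Gamma}\in\R^{d\times r}$ be standard Gaussian, let $V$ be its range, and put $V'=V\cap\bm{e}_2^\perp$.
Define
$$
\mathcal{E}_r^+=\big\{d\|\bm{\Pi}_{V'}\bm{e}_1\|^2>t\big\},\qquad
\mathcal{E}_r^-=\big\{d\|\bm{\Pi}_V\bm{e}_1\|^2<t\big\}.
$$
The subspace $V$ is uniform of dimension $r$ in $\R^d$, and $V'$ is uniform of dimension $r-1$ in $\bm{e}_2^\perp$.
As $d\to\infty$, the probabilities of these events therefore tend to $\Prob(\chi^2_{r-1}>t)$ and $\Prob(\chi^2_r<t)$.
Fix $d>\max\{4t,r_0\}$ so that both errors are at most $\varepsilon/8$.
Let
$$
\cC=\{\bm{z}\in\R^d:\|\bm{z}\|=1,\ z_1^2\ge1-t/d\}.
$$
The vertices of our graph will be points $\bm{z}\in\R^d$, with data rows close to $\bm{\Gamma}^\top\bm{z}$.
One side is a finite set $\cA\subset\cC$.
The other is $\cB=\{\bm{e}_2+\zeta\bm{e}_i:i\in[d]\}$ with $\zeta>0$.

\paragraph{2) Separation on $\mathcal{E}_r^+$:}
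Let $\bm{b}=\bm{\Gamma}^\top\bm{e}_2$.
A point $\bm{z}$ satisfies $\bm{\Gamma}^\top\bm{z}\in\R\bm{b}$ exactly when $\bm{z}\in V^\perp+\R\bm{e}_2=(V')^\perp$.
On $\mathcal{E}_r^+$, every such unit vector has $z_1^2\le1-\|\bm{\Pi}_{V'}\bm{e}_1\|^2<1-t/d$.
So the compact set $\bm{\Gamma}^\top\cC$ is disjoint from the line $\R\bm{b}$.

For $\gamma<1$ close enough to one, the form
$$
\bm{u}\mapsto\gamma\|\bm{b}\|^2\|\bm{u}\|^2-\langle\bm{b},\bm{u}\rangle^2
$$
is then positive on $\bm{\Gamma}^\top\cC$ and negative at $\bm{b}$.
It is also negative on $\bm{\Gamma}^\top\cB$ for all sufficiently small $\zeta$.
We can thus fix a deterministic $\zeta>0$ for which $\bm{\Gamma}^\top\cC$ and $\bm{\Gamma}^\top\cB$ are strictly separated on $\mathcal{E}_r^+$, outside an event of probability $\varepsilon/8$.

\paragraph{3) No separation on $\mathcal{E}_r^-$:}
On $\mathcal{E}_r^-$, the space $V^\perp$ contains a unit vector $\bm{v}$ with $v_1^2>1-t/d$.
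Given $\bm{u}\in\R^r$, choose $\bm{y}$ with $\bm{\Gamma}^\top\bm{y}=\bm{u}$.
For small $\lambda>0$, the normalization of $\bm{v}+\lambda\bm{y}$ lies in $\cC$, and $\bm{\Gamma}^\top$ maps it to a positive multiple of $\bm{u}$.

Let $\bm{z}^{(1)},\bm{z}^{(2)},\ldots$ be a fixed dense sequence in $\cC$.
By the preceding paragraph, the convex cone generated by the matrices $\bm{\Gamma}^\top\bm{z}^{(i)}\bm{z}^{(i)\top}\bm{\Gamma}$ is dense in the PSD cone.
Being convex, it contains every positive definite matrix.
Since $\cB$ spans $\R^d$, the matrix
$$
\bm{H}=\sum_{\bm{z}\in\cB}\bm{\Gamma}^\top\bm{z}\bm{z}^\top\bm{\Gamma}
$$
is positive definite.
Surround $\bm{H}$ by a small simplex of positive definite matrices.
Each of its vertices uses finitely many generators.
Hence, for all large $m$, the matrix $\bm{H}$ is interior to the cone spanned by the first $m$ generators.
Fix a deterministic $m$ for which this holds on $\mathcal{E}_r^-$ outside an event of probability $\varepsilon/8$, and let $\cA=\{\bm{z}^{(1)},\dots,\bm{z}^{(m)}\}$.

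\paragraph{4) A nonsingular covariance:}
Take the complete bipartite graph on the disjoint union of $\cA$ and $\cB$.
Give the vertex $\bm{z}$ the data row $\bm{\Gamma}^\top\bm{z}+\sigma\bm{\xi}_{\bm{z}}$, where the $\bm{\xi}_{\bm{z}}$ are independent standard Gaussian vectors.
The columns of the data matrix are then independent with a common covariance $\bm{\Sigma}_0\succ0$, namely the Gram matrix of the points plus $\sigma^2\bm{I}$.
The strict separation in part 2 and the interior condition in part 3 both survive small perturbations of the finitely many rows.
Choose $\sigma>0$ so small that they are lost with probability at most $\varepsilon/8$.
Lemma \ref{lem:bipartite} now gives both required inequalities for this graph and $\bm{\Sigma}_0$.

\paragraph{5) A well-specified model:}
Put $\bm{K}_0=\bm{\Sigma}_0^{-1}$.
For every non-edge $\{i,j\}$ with $i<j$, add a new vertex adjacent only to $i$ and $j$.
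Let $\bm{N}$ have one column $\bm{e}_i-(\bm{K}_0)_{i,j}\bm{e}_j$ for each such pair, and define
$$
\bm{K}=\begin{pmatrix}\bm{K}_0+\bm{N}\bm{N}^\top&\bm{N}\\\bm{N}^\top&\bm{I}\end{pmatrix}.
$$
This matrix vanishes on all non-edges of the enlarged graph.
The Schur complement of its lower right block is $\bm{K}_0$.
Hence $\bm{K}\succ0$, and under $\bm{\Sigma}=\bm{K}^{-1}$ the original variables have covariance $\bm{\Sigma}_0$.

For $r\ge3$, any three data rows are almost surely linearly independent.
A matrix $\bm{\Omega}$ violating \eqref{eq:criterion} must therefore vanish on the row and column of each new vertex, since that row has at most three nonzero entries.
So the new vertices do not affect the existence of the MLE, and the inequalities hold for this well-specified model.
It has $n\ge d>4t$ vertices.

As $t\to\infty$ and $\varepsilon\to0$, the central limit theorem for $\chi_r^2$ shows that $(T-t)/\sqrt{2t}$ converges in distribution to $\mathcal{N}(0,1)$.
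Thus $\tau=t+o(\sqrt t)$, and $w=\tau$ for large $t$.
The last assertion follows. \qed

\subsection{Proof of Theorem \ref{thm:gap}}

Let $|\cA|=k$ and $|\cB|=k^2$.

\paragraph{1) Bound on $\mlt(\cG)$:}
Take $r=k$.
Since $k^2\ge k(k+1)/2$, we can choose rows $\bm{u}_j$, $j\in\cB$, whose outer products span the symmetric $k\times k$ matrices.
The sum $\bm{H}$ of these outer products is interior to the cone that they generate.
Put $\bm{X}_\cA=\bm{H}^{1/2}$.
Statement (ii) of Lemma \ref{lem:bipartite} then holds for all data matrices in a neighborhood of this one.
The neighborhood has positive probability, so $\mlt(\cG)>k$.

\paragraph{2) Upper bound on $T$:}
Rescaling rows does not affect Lemma \ref{lem:bipartite}, so we may take the $\bm{u}_i$ to be independent uniform unit vectors in $\R^r$.
Consider the quadratic form
$$
q(\bm{u})=\sum_{j\in\cA}\langle\bm{u}_j,\bm{u}\rangle^2-\Big(\frac kr+\frac12\Big)\|\bm{u}\|^2,
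$$
and let $Y_i=\sum_{j\in\cA\setminus\{i\}}(\langle\bm{u}_j,\bm{u}_i\rangle^2-1/r)$.
Then $q(\bm{u}_i)=\frac12-\frac1r+Y_i$ for $i\in\cA$, and $q(\bm{u}_i)=-\frac12+Y_i$ for $i\in\cB$.

Given $\bm{u}_i$, the terms of $Y_i$ are independent and centered, with subexponential norm at most $C/r$.
Bernstein's inequality gives
$$
\Prob(|Y_i|\ge1/4)\le2\exp\big(-c\min\{r^2/k,\ r\}\big).
$$
Take $r=\lfloor C\sqrt{k\log k}\rfloor$ with $C$ large.
By a union bound over the $k+k^2$ vertices, $q$ separates the two sides with probability tending to one.
In that event, $T\le r$.

\paragraph{3) Lower bound on $T$:}
Take $r=\lfloor\sqrt k\rfloor$, and keep $\cA$ together with $k$ fixed vertices of $\cB$.
Their $2k$ outer products lie in a space of dimension $D=r(r+1)/2$, and $D\le0.6k$ for large $k$.
Linear functionals induce at most $2\sum_{i<D}\binom{2k-1}{i}$ strict sign patterns on $2k$ points of this space \citep{cover1965}.
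By Hoeffding's inequality, this number is at most $4^ke^{-ck}$.

The rows are exchangeable, so all $\binom{2k}{k}\ge4^k/(2k+1)$ balanced sign patterns are equally likely to be induced.
The two sides can therefore be separated with probability at most $(2k+1)e^{-ck}$.
By Lemma \ref{lem:bipartite}, $T>\sqrt k$ with probability tending to one. \qed

\end{document}
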